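# Quantile Curves Refitted to Their Own Rearrangement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rearrangement makes a fitted quantile curve monotone by sampling from it, but the result generally leaves the model class. This paper asks what happens when the quantile regression is refitted to that sample, again and again. For any design and any model class containing the constants, each refit strictly reduces crossing until none is left. After $k$ refits, differences of the wrong sign make up at most $1/(4k+2)$ of the total difference between fitted quantiles. This bound is sharp for every $k$, and we also find the exact worst case in absolute terms for bounded outcomes. The cause is that fitting and sorting both inflate dispersion. In particular, sorting never recovers the true quantile function from a population fit that crosses, and it can double the bias of the average Gini mean difference. With one bounded regressor and a bounded starting curve, the refits converge to a non-crossing linear model. With two regressors they can follow a discrete diffusion and never converge.

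## 1. Introduction

Quantile regressions fitted separately at each probability index may cross. Chernozhukov, Fernández-Val and Galichon (2010), henceforth CFG, repair this by reading the fitted curve $u\mapsto Q(u|x)$ as a recipe for simulation. They draw $U$ uniformly, form $Y=Q(U|X)$, and report the conditional quantile function $Q^*$ of $Y$. This curve is monotone, and it is at least as close to the truth as $Q$ in every $L^p$ norm. However, if $Q$ is linear in $x$, then $Q^*$ usually is not.

Once a model has produced data, it is natural to fit the model to them. The new fit is linear again, but it is computed one index at a time and may cross again. Can it reproduce $Q$? Does it cross less? Does repetition lead to a model that is both linear and monotone? To our knowledge, these questions have not been studied.

Other methods obtain monotone fits within a class by restricting the model (He, 1997) or by imposing constraints across indices (Koenker and Ng, 2005; Bondell et al., 2010). The procedure studied here does neither. Feldman and Kowal (2023) fit linear functions to the quantiles of a Bayesian model and report little crossing in simulations. For a single rearrangement, Fakoor et al. (2023) show that the check loss can only fall, while Ding et al. (2025) show by example that coverage can be lost. There is also a literature on models trained on their own output (Mobahi et al., 2020; Bertrand et al., 2024; Shumailov et al., 2024). The drift studied there comes from sampling error, approximation error or regularization. Our refits are exact and unpenalized, and they move only because the curve crosses.

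We use several known ideas. Monotonicity of the fit at the design mean is due to Bassett and Koenker (1982). The link between minimized check loss and tail means appears in Bassett et al. (2004). We also use the kernel form of the continuous ranked probability score (Gneiting and Raftery, 2007). The weak descent property below can be viewed as an instance of the concave-convex procedure (Yuille and Rangarajan, 2003), and our log-convexity argument is modeled on the classical one for the power method. Lemma 1 is related to the convex hull property of planar medians (Wendell and Hurter, 1973).

The paper makes three contributions. First, it gives a converse to the improvement property of CFG: the crossing of a population fit bounds from below the error that remains after sorting. Second, it determines the exact worst-case crossing after any number of refits, over all designs and model classes. Third, it proves convergence for simple linear regression and shows what can go wrong with a second regressor.

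Section 2 states the general results, Section 3 solves examples, and Section 4 concludes. The Appendix contains the proofs.

## 2. Refitting: Analytical and Empirical Properties

### 2.1. Refitting

Let $X$ have law $P$, the design, and let $U$ be uniform on $(0,1)$ and independent of $X$. A *curve* is a measurable function $Q(u|x)$ with $\|Q\|_1:=E|Q(U|X)|<\infty$. We identify curves that agree almost everywhere. Put
$$F_Q(y|x)=\int_0^1 1\{Q(u|x)\le y\}\,du,\qquad Q^*(u|x)=\inf\{y:F_Q(y|x)\ge u\}.$$
We compare the models generated by two curves through
$$d(Q,R)^2=E\int\{F_Q(y|X)-F_R(y|X)\}^2\,dy .$$

Write $\bar Q(u)=EQ(u|X)$, and define
$$\Lambda_Q(u)=\int_0^u\bar Q(v)\,dv,\qquad \Gamma(Q)=\int_0^1(2u-1)\bar Q(u)\,du .$$
For a monotone curve, these are the design averages of the generalized Lorenz curve and of half the Gini mean difference. We measure crossing by
$$C(Q)=E\iint_{u<v}\{Q(u|X)-Q(v|X)\}_+\,du\,dv .$$
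Thus $C(Q)=0$ if and only if $Q=Q^*$, in which case we call $Q$ *non-crossing*. Since $\Gamma(Q)=\iint_{u<v}\{\bar Q(v)-\bar Q(u)\}\,du\,dv$, we have
$$\Gamma(Q^*)=E\iint_{u<v}|Q(u|X)-Q(v|X)|\,du\,dv=\Gamma(Q)+2C(Q).\tag{2.1}$$

The *crossing share* is $\kappa(Q)=C(Q)/\Gamma(Q^*)$, with $0/0=0$. It is the share of the total difference between fitted quantiles that has the wrong sign. It equals $1/2$ when wrong and right signs carry equal weight.

**Assumption 1** (Model class). *$\mathcal Y$ is a closed interval, possibly unbounded. The class $\mathcal G\subset L^1(P)$ consists of $\mathcal Y$-valued functions and contains every constant in $\mathcal Y$. Responses are integrable and take values in $\mathcal Y$.*

We maintain this assumption throughout. The class need not be linear or convex. Ordinary quantile regression with an intercept is the case where $\mathcal Y=\mathbb R$ and $\mathcal G$ consists of the affine functions.

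Let $\rho_u(t)=t(u-1\{t<0\})$. A *fit* to a response $Y$ is a measurable $Q$ such that $Q(u|\cdot)$ minimizes $E\rho_u(Y-g(X))$ over $g\in\mathcal G$ for almost every $u$. Fits exist for finite-dimensional linear classes and for compact classes. Ties may be broken in any measurable way.

A *refit sequence* starts from a curve $R_0$ with $R_0(u|\cdot)\in\mathcal G$ and continues by the rule
$$R_{k+1}\ \text{ is a fit to }\ Y=R_k(U|X).\tag{2.2}$$
The response in (2.2) has conditional quantile function $R_k^*$, so the sequence alternates between sorting and fitting.

**Remark 1** (*Finite samples*). The design may be the empirical law of $X_1,\dots,X_n$. If $R_k$ is a step function of $u$, then (2.2) is a weighted quantile regression on finitely many pseudo-observations, and no simulation is needed.

### 2.2. Basic Properties of One Fit and One Rearrangement

We start with an arbitrary response.

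**Proposition 1** (Fitting and sorting both inflate dispersion). *Let $Y$ have conditional quantile function $Q_0$, and let $Q$ be a fit to $Y$. Then $Q$ is integrable, $\bar Q$ is nondecreasing, and:*

1. *$\Lambda_{Q^*}(u)\le\Lambda_Q(u)\le\Lambda_{Q_0}(u)$ for all $u$, with equality at $u=1$.*
2. *The biases in $\Gamma$ are*
$$\Gamma(Q)-\Gamma(Q_0)=2C(Q)+d(Q,Q_0)^2,\qquad \Gamma(Q^*)-\Gamma(Q_0)=4C(Q)+d(Q,Q_0)^2 .$$
3. *$\|Q^*-Q_0\|_1\ge4C(Q)$ and $\kappa(Q)\le1/4$.*

Proposition 4 of CFG says that sorting cannot increase any $L^p$ error. By parts 1 and 2, it cannot decrease the bias of any averaged Lorenz ordinate, and it multiplies the bias of $\Gamma$ by a factor between one and two. The two statements are compatible because the errors of the unsorted fit partly cancel across $x$.

Part 3 bounds the error that survives sorting by a quantity computed from the fit alone. It also applies to the empirical law of any data set, so the crossing share of a fit on its own design never exceeds one quarter. Section 3.1 shows that the factor two and both constants in part 3 are sharp.

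### 2.3. Exact Rates for Repeated Refitting

The next proposition is the main result.

**Proposition 2** (Refitting removes crossing). *Every refit sequence has the following properties.*

1. *$C(R_k)-C(R_{k+1})\ge\frac12d(R_k,R_{k+1})^2$. If $R_k$ crosses, then $C(R_{k+1})<C(R_k)$. Otherwise $R_{k+1}=R_k$.*
2. *For $k\ge1$,*
$$\kappa(R_k)\le\frac1{4k+2}.\tag{2.3}$$
3. *If $\mathcal Y$ has finite length $\ell$, then for $k\ge1$,*
$$C(R_k)\le\frac{\ell}{8}\,\frac{(2k)^{2k}}{(2k+1)^{2k+1}}\ \sim\ \frac{\ell}{16ek}.\tag{2.4}$$

*For each $k$, neither bound can be lowered, even for linear regression on one regressor taking three values.*

Thus the fixed points of refitting are exactly the non-crossing curves, and there are no other cycles. The bounds do not depend on the design, the number of regressors or the starting curve. The proof shows that each half-step, whether a fit or a sort, adds no more to $\Gamma$ than the half-step before it.

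### 2.4. Limits and Empirical Properties

**Proposition 3** (Limit points). *Suppose that $\mathcal Y$ is bounded and $\mathcal G$ is compact in $L^1(P)$. Then $\bar R_k$ converges in $L^1(0,1)$. Every subsequence of $(R_k)$ has a further subsequence that converges in $\|\cdot\|_1$ to a non-crossing curve in the class.*

This covers linear regression on any number of regressors, with fitted values restricted to a bounded interval. With one regressor, the restriction is unnecessary and the whole sequence converges.

**Proposition 4** (Convergence with one regressor). *Let $X$ be real, bounded and nondegenerate, and let $\mathcal X$ be the convex hull of its support. Let $\mathcal G$ consist of all lines, and let $R_0$ be bounded on $(0,1)\times\mathcal X$.*

1. *Every $R_k$ takes its values on $\mathcal X$ between $\inf R_0$ and $\sup R_0$, so (2.4) holds with $\ell=\sup R_0-\inf R_0$.*
2. *$R_k$ converges in $\|\cdot\|_1$ to a non-crossing linear curve $R_\infty$.*
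3. *Let $Q_0$ be linear in $x$, and continuous and nondecreasing in $u\in[0,1]$ for each $x\in\mathcal X$. If $|R_0-Q_0|\le\epsilon$, then for every $k\le\infty$ almost every line of $R_k$ is within $\epsilon$ on $\mathcal X$ of some line of $Q_0$.*

Part 3 is a form of the improvement property that survives refitting. It controls which lines appear, though not the indices assigned to them.

Finally, in the monotone case of CFG, a fixed number of refits has no first-order effect on the estimated conditional distribution.

**Corollary 1** (First-order equivalence). *Let $P$, which may be the empirical design, be supported in a compact set $\mathcal X$. Let $R_0=\widehat Q$ be an estimator in the class. Suppose that $a_n\to\infty$, that $a_n(\widehat Q-Q_0)$ converges weakly in $\ell^\infty([0,1]\times\mathcal X)$ to a process with continuous paths, and that $\partial_uQ_0\ge c>0$. Then*
$$\sup_{k\ge1}\ k^{-1/2}\,d(R_k,\widehat Q)=o_P(a_n^{-1}).$$

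## 3. Examples

### 3.1. Extremal Examples

Let $X$ take the values $0,\frac12,1$ with positive probabilities $w_0,w,w_1$, where $w_0<w_1$. Put $r=w/(w+2w_0)$. For $0<\alpha\le\frac12$, let $Q_\alpha$ use the lines
$$0,\qquad 1-x,\qquad x,\qquad 1$$
on consecutive intervals of indices, of lengths $\frac12-\alpha$, $\alpha$, $\alpha$ and $\frac12-\alpha$.

By Proposition 4(1), the refit uses lines whose endpoint values $(b_0,b_1)$ lie in $[0,1]^2$. Up to a constant, the check loss of such a line is
$$\left(\tfrac12-u\right)\left\{w_0b_0+w\,\tfrac{b_0+b_1}2+w_1b_1\right\}+\tfrac{w\alpha}2\,|b_0+b_1-1|.$$
This is affine on each side of the diagonal $b_0+b_1=1$, so it suffices to compare the four corners.

For $u<\frac12$, the unique minimizer is the line $1-x$ if $\frac12-u<r\alpha$, and the line $0$ if $\frac12-u>r\alpha$. The case $u>\frac12$ is symmetric. Hence the refit of $Q_\alpha$ is $Q_{r\alpha}$. Starting from $R_0=Q_{1/2}$ gives
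$$C(R_k)=\frac{w_0r^{2k}}4,\qquad \Gamma(R_k^*)=\frac{1-wr^{2k}}4 .$$

Now fix $r$ and let $w_1-w_0\downarrow0$. Then $w\to r$ and $w_0\to(1-r)/2$, so
$$C(R_k)\to\frac{r^{2k}(1-r)}8,\qquad \kappa(R_k)\to\frac{r^{2k}(1-r)}{2(1-r^{2k+1})}.$$
Taking $r=2k/(2k+1)$ gives the constant in (2.4), and letting $r\uparrow1$ gives the constant in (2.3).

Next, apply Proposition 1 with $Q_0=R_0^*$ and $Q=R_1$. Sorting multiplies the bias of $\Gamma$ by $1+r$, and $\|Q^*-Q_0\|_1=4C(Q)/r$. Letting $r\uparrow1$ shows that the factor two and the constant four are sharp.

This example also shows the cost of iterating. At $x=\frac12$, which may carry almost all the design mass, the initial model says that $Y=\frac12$ with certainty. The limit says that $Y$ is a fair coin.

**Remark 2** (*The constant $1/4$*). Take $n=2m$ equally likely design points and the linear class $\{g:\sum_{i\le m}g_i=\sum_{i>m}g_i\}$. Let $Y$ be the indicator of the first point. For $u<\frac12$, it is optimal to have residual $1$ at any one point $i\le m$ and zero elsewhere. For $u>\frac12$, the same holds with residual $-1$ at any one point $i>m$. Choosing $i=\lceil nu\rceil$ gives $\Gamma(Q)=1/(2n)$ and $\Gamma(Q^*)=(n-1)/n^2$, so $\kappa(Q)\to1/4$.

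### 3.2. Diffusion with Two Regressors

Let the design put probability $1/24$ on each vertex of a triangle and $7/24$ on the midpoint of each side. Let $\mathcal G$ consist of all affine functions on the plane. For this design there is a sequence of planes in which only neighbors cross, and refitting moves probability along it by a discrete diffusion.

**Proposition 5** (Instability and divergence). *For this design there are refit sequences, with almost everywhere unique fits, of the following two kinds.*

1. *There are bounded starting curves $R_0^N$ that converge uniformly, as $N\to\infty$, to the strictly increasing curve $\pi^{-1}\arccos(1-2u)$. Each refit sequence has a limit $R^N_\infty$, but $R^N_\infty\to1\{u>\frac12\}$ as $N\to\infty$.*
2. *There is an integrable, unbounded starting curve for which, at every design point,*
$$k^{-1/2}R_k(U|x)\Rightarrow N(0,1/18),\qquad\text{and}\qquad C(R_k)\sim\frac1{24\sqrt{2\pi k}} .$$

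By part 1, the limit of refitting can be discontinuous at a strictly increasing curve. By part 2, the refits can spread forever, and the absolute rate $1/k$ can fail for unbounded outcomes.

## 4. Conclusion

A quantile regression that crosses is never the fit to its own rearrangement. Refitting reduces the crossing at a rate whose worst case we have found exactly, and it does so by adding dispersion. In the regular case, a few refits leave the estimated distribution unchanged to first order, but unlimited refitting can change it entirely.

We have not settled two questions. One is whether the full sequence in Proposition 3 converges for linear models with several regressors. The other is whether, with one regressor, the limit $R_\infty$ inherits the limit law of the starting estimator.

## Appendix A. Proofs

Let $U'$ be a copy of $U$, independent of $(U,X)$. For any two curves,
$$E|Q(U|X)-R(U'|X)|=E\int\{F_Q(1-F_R)+F_R(1-F_Q)\}\,dy .$$
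Taking $R=Q$ gives $\Gamma(Q^*)=E\int F_Q(1-F_Q)\,dy$. Therefore
$$E|Q(U|X)-R(U'|X)|=d(Q,R)^2+\Gamma(Q^*)+\Gamma(R^*).\tag{A.1}$$

### A.1. Proof of Proposition 1

For $u\in[0,1]$, let $V(u)$ be the infimum over $\mathcal G$ of
$$E\rho_u(Y-g(X))=u\{EY-Eg(X)\}+E\{g(X)-Y\}_+ .$$
The function $V$ is nonnegative, concave and upper semicontinuous. Constants approaching the ends of $\mathcal Y$ show that $V(0)=V(1)=0$, so $V$ is continuous on $[0,1]$.

For almost every $u$, the number $EY-\bar Q(u)$ is a supergradient of $V$ at $u$. Thus $\bar Q$ is nondecreasing and integrable, $V(u)=uEY-\Lambda_Q(u)$, and $\Lambda_Q(1)=EY$. It follows that
$$E\{g(X)-Y\}_+-uEg(X)\ge-\Lambda_Q(u)\qquad(g\in\mathcal G,\ u\in[0,1]),\tag{A.2}$$
with equality at $g=Q(u|\cdot)$ for almost every $u$. The equality shows that $E\{Q(u|X)-Y\}_+$ is integrable in $u$. Since $\bar Q$ is integrable, so is $Q$.

Enlarging $\mathcal G$ to all integrable $\mathcal Y$-valued functions can only lower $V$, and $Q_0$ is a fit for the enlarged class. Hence $\Lambda_Q\le\Lambda_{Q_0}$. Also, $\int_0^uQ^*(v|x)\,dv$ is the smallest integral of $Q(\cdot|x)$ over a set of measure $u$. This proves part 1.

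The formula for $V$ gives $2\int_0^1V=\Gamma(Q)$. On the other hand, $2\rho_u(t)=|t|+(2u-1)t$, so (A.1) gives
$$2\int_0^1V=d(Q,Q_0)^2+\Gamma(Q_0)+\Gamma(Q^*)-\Gamma(Q).$$
Therefore
$$2\Gamma(Q)-\Gamma(Q_0)-\Gamma(Q^*)=d(Q,Q_0)^2.\tag{A.3}$$
Together with (2.1), this proves part 2. Part 3 follows because $\Gamma(Q^*)-\Gamma(Q_0)$ is at most $\|Q^*-Q_0\|_1$ and at most $\Gamma(Q^*)$. $\square$

### A.2. Proof of Proposition 2

Regard $\bar R_k$ as a curve that does not depend on $x$, and set
$$S_{2k}=\bar R_k,\qquad S_{2k+1}=R_k,\qquad \gamma_j=\Gamma(S_j^*)\ge0 .$$
For $k\ge1$, the function $\bar R_k$ is nondecreasing, so $\gamma_{2k}=\Gamma(R_k)$ and
$$2C(R_k)=\gamma_{2k+1}-\gamma_{2k}.\tag{A.4}$$
For $k=0$, we have $\gamma_0\ge\Gamma(R_0)$, so (A.4) holds with "$\ge$". We claim that
$$2\gamma_j-\gamma_{j-1}-\gamma_{j+1}\ge d(S_{j-1},S_{j+1})^2\qquad(j\ge1).\tag{A.5}$$

For $j=2k+2$, this is (A.3) with $Q_0=R_k^*$ and $Q=R_{k+1}$.

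For $j=2k+1$, apply (A.2) with $Y=R_k(U|X)$ and $g=R_k(v|\cdot)$, and optimize over $u$. Since $\bar R_{k+1}$ is nondecreasing,
$$E\{R_k(v|X)-Y\}_+\ge\sup_u\int_0^u\{\bar R_k(v)-\bar R_{k+1}(t)\}\,dt=\int_0^1\{\bar R_k(v)-\bar R_{k+1}(t)\}_+\,dt .$$
Integrate over $v$. The left side becomes $\gamma_{2k+1}$. The functions $\bar R_k$ and $\bar R_{k+1}$ have the same integral, so the right side becomes $\frac12E|\bar R_k(U)-\bar R_{k+1}(U')|$. Now (A.1) gives (A.5).

*Part 1.* Adding (A.5) for $j=2k+1$ and $j=2k+2$ gives the stated inequality. Suppose that $C(R_{k+1})=C(R_k)$. Then $d(R_k,R_{k+1})=0$, so $R_{k+1}^*=R_k^*$. Proposition 1(3) gives $C(R_{k+1})=0$, so both curves are non-crossing and they are equal. This proves both remaining assertions.

*Part 2.* By (A.5), the sequence $(\gamma_j)$ is concave. Hence
$$2C(R_k)=\gamma_{2k+1}-\gamma_{2k}\le\frac{\gamma_{2k+1}-\gamma_0}{2k+1}\le\frac{\Gamma(R_k^*)}{2k+1}.$$

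*Part 3.* In $L^2(P\otimes dy)$, with $y$ ranging over $\mathcal Y$, put
$$\phi_j=1-2F_{S_j},\qquad z_j=\|\phi_j\|^2=\ell-4\gamma_j .$$
A nonnegative concave sequence is nondecreasing, so $(z_j)$ is nonincreasing. Multiplying (A.5) by four gives
$$z_{j-1}+z_{j+1}-2z_j\ge\|\phi_{j-1}-\phi_{j+1}\|^2 .$$
Expanding the square,
$$z_j\le\langle\phi_{j-1},\phi_{j+1}\rangle\le(z_{j-1}z_{j+1})^{1/2}.$$

If $z_{2k}=0$, then $C(R_k)=0$. Otherwise the ratios $z_{j+1}/z_j$ are nondecreasing for $j\le2k$. With $r=z_{2k+1}/z_{2k}\in[0,1]$, we obtain
$$8C(R_k)=z_{2k}(1-r)\le\ell\,r^{2k}(1-r).$$
Maximizing over $r$ gives (2.4). Sharpness was shown in Section 3.1. $\square$

### A.3. Proof of Proposition 3

For $k\ge1$, the functions $\Lambda_{R_k}$ are convex and uniformly Lipschitz. By Proposition 1(1),
$$\Lambda_{R_{k+1}}\le\Lambda_{R_k^*}\le\Lambda_{R_k}.$$
They therefore converge uniformly, and their derivatives $\bar R_k$ converge almost everywhere and in $L^1$ to a nondecreasing function $q$.

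Let $\mu_k$ be the law of $R_k(U|\cdot)$ on $\mathcal G$, and pass to a subsequence along which $\mu_k\Rightarrow\nu$. The function
$$c(g,h)=\min\big[E\{g(X)-h(X)\}_+,\ E\{h(X)-g(X)\}_+\big]$$
is continuous, and $\iint c\,d\mu_k\,d\mu_k\le2C(R_k)\to0$. Thus $c$ vanishes on pairs from the support $K$ of $\nu$. This means that $K$ is totally ordered, so the $L^1(P)$ distance between two of its elements is the absolute difference of their means.

Under $\nu$, the mean has the law of $q(U)$. For almost every $u$, we can therefore define $R_\nu(u|\cdot)$ as the unique element of $K$ with mean $q(u)$. This curve is non-crossing. Passing through the point of $K$ nearest to $R_k(u|\cdot)$ gives
$$\|R_k-R_\nu\|_1\le2\int\operatorname{dist}(g,K)\,\mu_k(dg)+\int_0^1|\bar R_k-q|\to0$$
along the subsequence. $\square$

### A.4. Proof of Proposition 4

We use the usual optimality condition for linear quantile regression. Let $F$ be the conditional distribution function of $Y$. An affine function $g$ is optimal at index $u$ if and only if there is a measurable function $a$ with
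$$F(g(x)-|x)\le a(x)\le F(g(x)|x),\qquad E[\{a(X)-u\}(1,X)]=0.\tag{A.6}$$

Rescale so that $\mathcal X=[0,1]$. A *quadrant* is a set of lines of the form
$$\{g:g(0)<s,\ g(1)>t\}\qquad\text{or}\qquad\{g:g(0)>s,\ g(1)<t\}.$$

**Lemma 1** (Empty quadrants stay empty). *If $A$ is a quadrant and $\mu_k(A)=0$, then $\mu_{k+1}(A)=0$.*

*Proof.* By reflection, it suffices to treat the first form. Suppose that $g\in A$ is optimal at index $u$.

For $\mu_k$-almost every line $h$, the affine function $h-g$ is positive at $0$ or negative at $1$. In either case, $h(x)\le g(x)$ implies $h(x')<g(x')$ whenever $0\le x<x'\le1$. Thus
$$F(g(x)|x)\le F(g(x')-|x'),$$
and the function $a$ in (A.6) is nondecreasing. It has mean $u$ and is uncorrelated with $X$, so $a(X)=u$ almost surely.

Letting $x$ tend to $0$ and to $1$ through points where $a(x)=u$, Fatou's lemma gives
$$\mu_k\{h:h(0)\le g(0)\}\ge u,\qquad \mu_k\{h:h(1)\ge g(1)\}\ge1-u .$$
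These events are contained in $\{h(0)<s\}$ and $\{h(1)>t\}$, which are disjoint up to a null set. Hence $u=\mu_k\{h(0)<s\}$. So at most one index has an optimal line in $A$. $\square$

*Part 1.* Let $I=[\inf R_0,\sup R_0]$. The lines with an endpoint value outside $I$ form a countable union of $\mu_0$-null quadrants. By Lemma 1, they are never used. Hence $(R_k)$ is also a refit sequence for the compact class of $I$-valued lines, and Propositions 2 and 3 apply. We work in that class from now on.

*Part 2.* Let $\nu$ and $\nu'$ be two limit points of $(\mu_k)$. Suppose that a line $g$ in the support of $\nu$ crosses a line $g'$ in the support of $\nu'$, say $g'(0)<g(0)$ and $g'(1)>g(1)$. Choose $s$ and $t$ strictly between these respective pairs of values, and put
$$A=\{h:h(0)<s,\ h(1)>t\}\ni g' .$$

Every line in the closure of $A$ crosses every line sufficiently near $g$. Since $0$ and $1$ lie in the support of $X$, the continuous function $h\mapsto\int c(h,\cdot)\,d\nu$ is positive on that closure, which is compact. Consequently there is $\eta>0$ such that, for infinitely many $k$,
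$$\int c(h,\cdot)\,d\mu_k\ge\eta\qquad\text{for all }h\in A.\tag{A.7}$$

On the other hand, let $h=R_{k+1}(u|\cdot)$. For almost every $u$, equality in (A.2) gives
$$\begin{aligned}\int c(h,\cdot)\,d\mu_k&\le\int_0^uE\{R_k(v|X)-h(X)\}_+\,dv+\int_u^1E\{h(X)-R_k(v|X)\}_+\,dv\\&=\Lambda_{R_k}(u)-\Lambda_{R_{k+1}}(u).\end{aligned}$$
The right side tends to zero uniformly in $u$. By (A.7), $\mu_{k+1}(A)=0$ for some $k$. By Lemma 1, this persists for all later $k$. Since $A$ is open, $\nu'(A)=0$, which contradicts $g'\in A$.

The two supports therefore form one totally ordered set. The lines $R_\nu(u|\cdot)$ and $R_{\nu'}(u|\cdot)$ are comparable and have the same mean $q(u)$, so they coincide. All subsequential limits in Proposition 3 are thus equal.

*Part 3.* The argument of part 1, applied at each endpoint, shows that for almost every line $g$ used, the closed intervals
$$I_i=\{v:|Q_0(v|i)-g(i)|\le\epsilon\},\qquad i=0,1,$$
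are nonempty. Suppose that they are disjoint, say $I_0<v<I_1$. Then $g$ lies in the quadrant
$$\{h:h(0)<Q_0(v|0)-\epsilon,\ h(1)>Q_0(v|1)+\epsilon\}.$$
This quadrant is $\mu_0$-null: indices above $v$ violate the first inequality, and indices below $v$ violate the second. Countably many such open quadrants cover all these lines $g$. Lemma 1 gives the claim for finite $k$, and it passes to the limit. $\square$

### A.5. Proof of Corollary 1

Write $\widehat G=a_n(\widehat Q-Q_0)$. Indices $u<v$ can cross only if
$$v-u\le\delta_n:=2\|\widehat G\|_\infty/(ca_n)=O_P(a_n^{-1}).$$
The size of such a crossing is at most $a_n^{-1}$ times the modulus of continuity of $\widehat G$ at $\delta_n$, and this modulus is $o_P(1)$. Hence $C(\widehat Q)=o_P(a_n^{-2})$. By Proposition 2(1) and the Cauchy–Schwarz inequality,
$$d(R_k,R_0)^2\le k\sum_{j<k}d(R_j,R_{j+1})^2\le2k\,C(\widehat Q).\qquad\square$$

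### A.6. Proof of Proposition 5

Use barycentric coordinates relative to the three midpoints, and read coordinate indices modulo $3$. The midpoints are then $e_i\in\mathbb R^3$, the vertices are $\mathbf 1-2e_i$, and the class consists of the functions $x\mapsto x^{\mathsf T}b$.

Write $a_i$ and $A_i$ for the values of the function $a$ of (A.6) at midpoint $i$ and vertex $i$. The moment conditions become
$$7a_i+A_{i-1}+A_{i+1}-A_i=8u,\qquad i=1,2,3.\tag{A.8}$$
By complementary slackness, a function $a$ that certifies one minimizer certifies all of them. So if $a(x)$ lies strictly inside a jump of $F(\cdot|x)$, all minimizers have the same value at $x$.

**Step 1: a staircase.** Define $b^0=0$ and $b^{j+1}=b^j+e_j$ for $j\in\mathbb Z$. At all design points, $|x^{\mathsf T}b^j-j/3|\le2$.

Step $j$ raises the values at midpoint $j$ and at vertices $j\pm1$ by one. It lowers the value at vertex $j$ by one, and leaves the other two midpoints unchanged. Thus only consecutive planes cross, and they do so at one vertex.

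Give $b^j$ probability $m_j$, and put $G_j=\sum_{i\le j}m_i$. Assume that for all $j$,
$$m_j<m_{j-1}+m_{j+1}<4m_j.\tag{A.9}$$
On the open segment from $b^j$ to $b^{j+1}$, counting the planes that lie lower at each design point gives
$$a_j=G_j,\quad A_{j-1}=G_j-m_{j-1},\quad A_j=G_j-m_j+m_{j+1},\quad A_{j+1}=G_j+m_{j+2}.$$
Solving (A.8) for the three remaining unknowns yields
$$u=u_j:=G_j+\tfrac18(m_{j+2}-m_{j+1}+m_j-m_{j-1}),$$
$$a_{j+1}=G_j+\tfrac27(m_j+m_{j+2}-m_{j+1}),\qquad a_{j-1}=G_j-\tfrac27(m_{j-1}+m_{j+1}-m_j).$$

By (A.9), the last two numbers lie in $(G_{j-1},G_{j+1})$, strictly inside the relevant jumps. So both $b^j$ and $b^{j+1}$ are optimal at $u_j$, and every minimizer at $u_j$ lies on the line through them.

The check loss is affine in $u$. Hence $b^j$ is the unique minimizer for $u_{j-1}<u<u_j$. The refit therefore has masses
$$m_j'=m_j+\tfrac18(m_{j+2}-2m_{j+1}+2m_j-2m_{j-1}+m_{j-2}),\tag{A.10}$$
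provided these are positive. This recursion has Fourier multiplier
$$\sigma(\omega)=1-\tfrac12\cos\omega\,(1-\cos\omega),\qquad \log\sigma(\omega)=-\omega^2/4+O(\omega^4).$$

**Step 2: part 1.** Let $N\ge6$. Give $b^1,\dots,b^{N-1}$ masses proportional to $\sin(\pi j/N)$, and set $m_0=m_N=0$. Also allow equal masses $G_0\ge0$ on the two planes
$$b^-=b^1-\tfrac12(e_2+e_3),\qquad b^+=b^{N-1}+\tfrac12(e_{N-1}+e_N),$$
which lie respectively below and above all the others. Include the mass of $b^-$ in each $G_j$. Condition (A.9) holds for $1\le j\le N-1$, so Step 1 applies to the segments $j=1,\dots,N-2$.

On the segment from $b^-$ to $b^1$, we have $a_2=a_3=G_0$ and $A_1=G_0+m_2$. Then (A.8) is solved by
$$u_0=G_0+\tfrac18m_2,\qquad a_1=A_2=A_3=G_0+\tfrac29m_2\in(G_0,G_1).$$
The minimizers at $u_0$ form exactly this segment, and $b^-$ is its only point that is also optimal at $u=0$. So $b^-$ is the unique minimizer for $0<u<u_0$. The upper end is symmetric.

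The interior masses therefore obey (A.10), with odd reflection at $0$ and $N$. Each refit multiplies them by $\sigma(\pi/N)\in(0,1)$. In the limit, $b^-$ and $b^+$ each have mass $\frac12$.

Start with $G_0=0$ and multiply all planes by $3/N$. As $N\to\infty$, the starting curves converge uniformly to the quantile function of the density $\frac\pi2\sin\pi y$ on $[0,1]$, which is $\pi^{-1}\arccos(1-2u)$. The rescaled planes $b^-$ and $b^+$ converge to the constants $0$ and $1$. This proves part 1.

**Step 3: part 2.** Let $\chi$ be smooth and even, equal to one on $[-\frac12,\frac12]$, and supported in $[-1,1]$. For a large constant $s$, define
$$m_j^k=\frac1{2\pi}\int\chi(\omega)\,e^{-|s\omega|^{3/2}}\,\sigma(\omega)^k\,e^{-ij\omega}\,d\omega .$$
These numbers sum to one over $j$ and satisfy (A.10). We must check positivity and (A.9) for all $k$.

Let $p_k$ be the density with characteristic function $\exp(-|s\omega|^{3/2}-k\omega^2/4)$, and put $L=s+\sqrt k$. Below, $c$ and $K$ denote positive constants that do not depend on $s\ge1$, $j$ or $k$. The symmetric $3/2$-stable density is comparable to $(1+|t|)^{-5/2}$ and has a bounded logarithmic derivative (Zolotarev, 1986). Scaling it and convolving with a normal density gives
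$$p_k(t)\ge c\,s^{3/2}(L+|t|)^{-5/2},\qquad |(\log p_k)'|\le K/s.\tag{A.11}$$

Put $\omega=\xi/L$ and $h(\xi)=\chi(\omega)\sigma(\omega)^k-e^{-k\omega^2/4}$. On $[-1,1]$, we have $0<\sigma\le e^{-c\omega^2}$. For $0\le r\le3$,
$$|h^{(r)}(\xi)|\le KL^{-2}|\xi|^{4-r}(1+|\xi|)^6e^{-ck\omega^2}.$$
For $|\omega|\le\frac12$, this follows from the expansion of $\log\sigma$ and from $k\le L^2$. For $|\omega|>\frac12$, it follows by differentiating the two terms separately and using $L\le2|\xi|$.

Moreover, $|s\omega|^{3/2}+k\omega^2\ge c|\xi|^{3/2}-K$. Thus $e^{-|s\xi/L|^{3/2}}h(\xi)$ is three times continuously differentiable, and it and these derivatives have $L^1$ norms at most $KL^{-2}$. Three integrations by parts give
$$|m_j^k-p_k(j)|\le K(L+|j|)^{-3}\le Ks^{-2}p_k(j).$$

By (A.11), for $s$ large all the masses are positive and all ratios $m^k_{j+1}/m^k_j$ are uniformly close to one. So (A.9) holds for every $k$, and Step 1 gives a refit sequence. Its starting curve is integrable because $m_j^0=O(|j|^{-5/2})$.

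If $J_k$ has law $m^k$, then characteristic functions show that $J_k/\sqrt k\Rightarrow N(0,1/2)$. Since $x^{\mathsf T}b^{J_k}=J_k/3+O(1)$, the normal limit follows. Finally, by Parseval's identity,
$$C(R_k)=\frac1{24}\sum_jm_j^km_{j+1}^k=\frac1{48\pi}\int\chi^2e^{-2|s\omega|^{3/2}}\sigma^{2k}\cos\omega\,d\omega\sim\frac1{24\sqrt{2\pi k}}.\qquad\square$$
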